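# The worst-case variance exponent of multistage importance sampling for value-at-risk and conditional value-at-risk under Gaussian risk factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study importance sampling for value-at-risk (VaR) and conditional value-at-risk (CVaR) at level $\alpha$ when a Gaussian factor vector is generated in $T$ stages, each with a state-dependent mean shift. The portfolio value is assumed Lipschitz, and an index $K$ bounds the growth of its distribution function above VaR. In every dimension, one such sampler reduces the normalized variances of both estimators to $\alpha^{-e(T,K)+o(1)}$, where $e(T,K)\le 4\log(1+K^2)/T$ is explicit. For fixed $T$ and $K>1$, this exponent is optimal in the worst case over portfolios and dimensions, even if each stage may also change its covariance. The upper bound rests on a new hypercontractive inequality. The shifts are defined by a backward recursion, whose computational cost we do not bound.

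*Keywords:* Value-at-risk; Conditional value-at-risk; Importance sampling; Hypercontractivity

## 1. Introduction

Value-at-risk (VaR) and conditional value-at-risk (CVaR) describe the worst fraction $\alpha$ of the outcomes of a portfolio. Ordinary Monte Carlo needs about $1/\alpha$ replications to see one such outcome, and importance sampling (IS) is the usual remedy. Sun and Hong [20] derived asymptotic representations for the IS estimators of both measures. They showed that both asymptotic variances fall when the likelihood ratio is below one on the tail. This leaves open whether a general portfolio has a good sampler of a simple form, and how much such a sampler can save.

For Gaussian risk factors, the simplest sampler shifts the mean. It can fail completely: if the portfolio value is an even function of the factors, the best shift is zero. One may instead write the factor vector as a sum of $T$ independent pieces, and shift each piece according to the pieces already drawn. The likelihood ratio remains explicit, and the portfolio is still revalued only once per replication. In this paper, we determine what $T$ shifts can guarantee.

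Suppose that the portfolio value is Lipschitz in the factors and satisfies a tail-growth condition with index $K$ (Assumptions 1 and 2). Define

$$
\eta_T(\theta)=\Big[\sum_{i=1}^T(1-\theta)^{-i}\Big]^{-1},\qquad
E_{T,K}(\theta)=\frac{2\theta}{1+\theta}+\frac{2K^2\eta_T(\theta)}{(1+\theta)^2},\qquad
e(T,K)=\inf_{-1<\theta<1}E_{T,K}(\theta). \tag{1}
$$

We show that one $T$-stage sampler brings the normalized variances for VaR and CVaR down to $\alpha^{-e(T,K)+o(1)}$. The underlying bound is nonasymptotic and free of the dimension. It needs no convexity and no information on dominating points. In particular, for fixed $K$, a number of shifts independent of $\alpha$ and of the dimension replaces $1/\alpha$ by an arbitrarily small power of $1/\alpha$.

We also show that, for fixed $T$ and $K>1$, no smaller exponent can be guaranteed. This remains true for arbitrary deterministic stage lengths and arbitrary history-dependent means and covariances. The examples have dimension growing as a power of $1/\alpha$. Our results concern the number of replications; we do not claim that the shifts can always be computed cheaply.

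The main tool is an inequality for payoffs with Lipschitz logarithm. With suitable shifts, the $L^q$ norm of the IS estimator is bounded, up to an explicit correction, by the $L^p$ norm of the payoff, where $p-1=\theta(q-1)$ and $\theta$ describes the stage lengths. This is the relation between exponents in Nelson's hypercontractivity theorem [18].

There is a large literature on the choice of IS distributions. Glynn [13] studied IS for quantiles, and Glasserman et al. [10,11] developed mean shifts and quadratic twists. Glasserman and Wang [12] showed that a single twist can fail. The standard remedies are mixtures over dominating points [19] and state-dependent twists [7,8,21]. Their guarantees concern a large-deviations limit for a given model, and in the state-dependent case the number of updates is unbounded. For VaR and CVaR, Deo and Murthy [5] obtained logarithmic efficiency in fixed dimension under scaling assumptions on the tail. He et al. [15] showed how to adapt a given good family of samplers to quantile estimation. Nonasymptotic results include the bounds of Hartmann and Richter [14], in terms of the distance to the optimal control, and those of Wang et al. [22] for a geometry-based proposal.

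The closest dimension-free results that we know concern the discretization of diffusion samplers; see Conforti et al. [4] and Kaneko and Nakano [16]. They bound relative entropy or total variation, neither of which controls the variance of an IS estimator. Geometric time steps also appear in [4]. Our proof uses the game interpretation of IS due to Dupuis and Wang [7], and the stochastic method for Gaussian inequalities of [2,3,9,17]. The new step is the martingale decomposition in Lemma 2.

Section 2 introduces the estimators, the samplers and the assumptions. Section 3 proves the inequality, the variance bounds and their optimality. Two proofs are given in the Appendix.

## 2. Multistage importance sampling for VaR and CVaR

Let $Z$ be a standard normal vector in $\mathbb R^d$, and let $L=\ell(Z)$ be the portfolio value, with distribution function $F$. Following [20], we work with the left tail. For $0<\alpha<1$, put $k=\log(1/\alpha)$ and

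$$
v=\inf\{x:F(x)\ge\alpha\},\qquad c=v-\frac1\alpha \mathrm E(v-L)^+ .
$$

Write $Z=X_1$, where $X$ is a standard Brownian motion on $[0,1]$ with law $P$ and completed filtration $(\mathcal F_t)$. A *grid* is a deterministic sequence $\mathbf t$: $0=t_0<\dots<t_T=1$. Let

$$
\tau_j=t_{j+1}-t_j,\qquad s_j=1-t_j,\qquad \Delta_j=X_{t_{j+1}}-X_{t_j}.
$$

A *$T$-stage mean-shift sampler* $G$ draws $\Delta_j$, given the past, from $N(\tau_ju_j,\tau_jI)$, where $u_j=u_j(X_{t_j})$. Its likelihood ratio is

$$
\mathcal L=\exp\Big\{\sum_{j=0}^{T-1}\big(\tfrac12\tau_j|u_j|^2-u_j\cdot\Delta_j\big)\Big\}.
$$

More generally, a *$T$-stage Gaussian sampler* draws $\Delta_j$ from any nondegenerate normal law that depends measurably on $\Delta_0,\dots,\Delta_{j-1}$. Then $\mathcal L=\mathrm dP/\mathrm dG$ is the likelihood ratio of the $T$ increments.

From $n$ independent replications $(L_i,\mathcal L_i)$, we form

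$$
F_n(x)=\frac1n\sum_{i=1}^n I\{L_i\le x\}\mathcal L_i,\qquad
v_n=\inf\{x:F_n(x)\ge\alpha\},\qquad
c_n=v_n-\frac1{n\alpha}\sum_{i=1}^n(v_n-L_i)^+\mathcal L_i .
$$

Our variance bounds use two assumptions.

**Assumption 1.** The function $\ell$ is $\Lambda$-Lipschitz for some $\Lambda>0$.

**Assumption 2.** For some $K>0$ and $\kappa=K\sqrt{2k}/\Lambda$, we have $F(v+x)\le\alpha e^{\kappa x}$ for all $x\ge0$.

Assumption 2 implies $F(v)=\alpha$. If $F$ is log-concave and differentiable, it holds with $\kappa=F'(v)/\alpha$. The normalization is such that a linear portfolio satisfies it with $K=1$. Corollary 2 below shows that every Lipschitz portfolio satisfies it after a small perturbation.

Let

$$
m=\big(\mathrm E[(v-L)^2\mid L\le v]\big)^{1/2}+2/\kappa
$$

be the scale of the tail. We measure a sampler by

$$
V_v=\frac{\mathrm{Var}_G[I\{L\le v\}\mathcal L]}{\alpha^2},\qquad
V_c=\frac{\mathrm{Var}_G[(v-L)^+\mathcal L]}{\alpha^2m^2}.
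$$

These are the variances in Corollaries 1 and 2 of [20], made scale-free. Ordinary Monte Carlo has $V_v=(1-\alpha)/\alpha$.

In [20], the likelihood ratio is a function of $L$; here that function is $\mathrm E_G[\mathcal L\mid L]$. By Jensen's inequality, our upper bounds hold for it as well. Our lower bound concerns $\mathcal L$ itself, which is the weight available in a simulation.

## 3. Variances of the multistage IS estimators

### 3.1. A hypercontractive inequality

Let $q>1$, and let $\psi:\mathbb R^d\to(0,\infty)$ be a payoff such that $\log\psi$ is $\lambda$-Lipschitz. We minimize $\mathrm E_G[(\psi(Z)\mathcal L)^q]=\mathrm E[\psi(Z)^q\mathcal L^{q-1}]$ by the recursion $U_T=\psi^q$,

$$
U_j(x)=\min_{u\in\mathbb R^d}\mathrm E\Big[e^{(q-1)(\tau_j|u|^2/2-u\cdot\Delta_j)}\,U_{j+1}(x+\Delta_j)\Big]. \tag{2}
$$

Write $\mathrm{KL}$ for relative entropy. The next lemma, proved in the Appendix, expresses the resulting moment through an auxiliary path measure.

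**Lemma 1.** *The minimizer $u_j(x)$ in Eq. (2) is unique and continuous in $x$, and $|u_j|\le\lambda$. Let $G$ use these shifts. There is a law $\nu$ equivalent to $P$, with $\mathrm{KL}(\nu|P)<\infty$, such that $\mathrm E_\nu[\Delta_j\mid\mathcal F_{t_j}]=\tau_ju_j$ and*

$$
\log \mathrm E_G[(\psi(Z)\mathcal L)^q]
=q\,\mathrm E_\nu\log\psi(X_1)-\mathrm{KL}(\nu|P)-\frac{q-1}2\sum_j\tau_j\mathrm E_\nu|u_j|^2. \tag{3}
$$

Now suppose that $\theta\le1$ and $\eta>0$ satisfy

$$
p:=1+(q-1)\theta>0,\qquad \tau_j\le\theta s_j+\eta\quad(0\le j<T), \tag{4}
$$

and put $\bar\eta=(q-1)\eta$. In Eq. (3), the drift of $\nu$ is charged through the entropy, and the part of it that can be forecast at the start of a stage is charged again. The following lemma bounds the total charge from below.

**Lemma 2.** *Suppose that Eq. (4) holds. On a filtered probability space satisfying the usual conditions, let $b$ be an $\mathbb R^d$-valued progressively measurable process with $\mathrm E\int_0^1|b_t|^2\mathrm dt<\infty$. Define $u_j$ by $\tau_ju_j=\mathrm E[\int_{t_j}^{t_{j+1}}b_t\,\mathrm dt\mid\mathcal F_{t_j}]$. Then there is a square-integrable martingale $M$ such that*

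$$
\int_0^1b_t\,\mathrm dt=p\int_0^1M_t\,\mathrm dt+\bar\eta M_1 \tag{5}
$$

*and*

$$
\mathrm E\int_0^1|b_t|^2\mathrm dt+(q-1)\sum_j\tau_j\mathrm E|u_j|^2\ \ge\ qA,\qquad
A:=p\,\mathrm E\int_0^1|M_t|^2\mathrm dt+\bar\eta\,\mathrm E|M_1|^2. \tag{6}
$$

**Proof.** For $\xi\in L^2(\mathcal F_1;\mathbb R^d)$, write $\xi_t=\mathrm E[\xi\mid\mathcal F_t]$. The inner product

$$
\langle\xi,\zeta\rangle=p\int_0^1\mathrm E[\xi_t\cdot\zeta_t]\,\mathrm dt+\bar\eta\,\mathrm E[\xi\cdot\zeta]
$$

is equivalent to the usual one. Let $D=\int_0^1b_t\,\mathrm dt$. By the Riesz theorem, there is an $M_1$ with $\langle M_1,\zeta\rangle=\mathrm E[D\cdot\zeta]$ for all $\zeta$. Put $M_t=\mathrm E[M_1\mid\mathcal F_t]$. Since $\mathrm E[M_t\cdot\zeta_t]=\mathrm E[M_t\cdot\zeta]$, Eq. (5) follows. Taking $\zeta=M_1$ gives

$$
A=\mathrm E[D\cdot M_1]=\mathrm E\int_0^1b_t\cdot M_t\,\mathrm dt .
$$

Let $\mu(t)=\mathrm E|M_t|^2$. For $t\in[t_j,t_{j+1})$, put $y_t=M_{t_j}+q(M_t-M_{t_j})$. Then $\mathrm E|y_t|^2=\mu(t_j)+q^2(\mu(t)-\mu(t_j))$. We use

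$$
|b_t|^2\ge2b_t\cdot y_t-|y_t|^2,\qquad |u_j|^2\ge2u_j\cdot M_{t_j}-|M_{t_j}|^2,
$$

together with $\tau_j\mathrm E[u_j\cdot M_{t_j}]=\mathrm E\int_{t_j}^{t_{j+1}}b_t\cdot M_{t_j}\,\mathrm dt$. These show that the left side of Eq. (6) is at least

$$
2qA-q\Big[\int_0^1\mu(t)\,\mathrm dt+(q-1)\sum_j\int_{t_j}^{t_{j+1}}\big(\mu(t)-\mu(t_j)\big)\,\mathrm dt\Big]. \tag{7}
$$

The function $\mu$ is nondecreasing. Regard $\mathrm d\mu$ as a measure on $[0,1]$ with an atom of mass $\mu(0)$ at zero. By Eq. (4) and $\theta\le1$, we have $t_{j+1}-r\le\theta(1-r)+\eta$ for $r\in[t_j,t_{j+1}]$. Also $\theta+\eta\ge\tau_0>0$. Therefore,

$$
\begin{aligned}
\sum_j\int_{t_j}^{t_{j+1}}\big(\mu(t)-\mu(t_j)\big)\,\mathrm dt
&=\sum_j\int_{(t_j,t_{j+1}]}(t_{j+1}-r)\,\mathrm d\mu(r)\\
&\le\int_{[0,1]}\big(\theta(1-r)+\eta\big)\,\mathrm d\mu(r)
=\theta\int_0^1\mu(t)\,\mathrm dt+\eta\mu(1).
\end{aligned}
$$

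Hence the bracket in Eq. (7) is at most $A$, which proves Eq. (6). □

We need two known facts on Brownian motion; see [9] and [17, Theorem 2 and Proposition 1].

* **(F1)** If $\mathrm{KL}(\nu|P)<\infty$, there is a progressively measurable $b$ such that $B_t=X_t-\int_0^tb_r\,\mathrm dr$ is an $(\mathcal F_t)$-Brownian motion under $\nu$, and $\mathrm{KL}(\nu|P)=\frac12\mathrm E_\nu\int_0^1|b_t|^2\mathrm dt$.
* **(F2)** If $B$ is a Brownian motion and $a$ is progressively measurable for the same filtration, then the law of $Y=B_1+\int_0^1a_t\,\mathrm dt$ has entropy at most $\frac12\mathrm E\int_0^1|a_t|^2\mathrm dt$ relative to $N(0,I)$. When this is finite, the Gibbs inequality gives, for Lipschitz $g$,
$$
\mathrm Eg(Y)\le\log\mathrm Ee^{g(Z)}+\tfrac12\mathrm E\int_0^1|a_t|^2\mathrm dt .
$$

For $p,s>0$, write $\|\psi\|_p=(\mathrm E\psi(Z)^p)^{1/p}$ and $\psi^{(s)}(z)=\sup_y\psi(z+y)e^{-|y|^2/(2s)}$.

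**Theorem 1.** *Let $q>1$, let $\log\psi$ be $\lambda$-Lipschitz, and suppose that Eq. (4) holds. In every dimension, the mean-shift sampler defined by Eq. (2) satisfies*

$$
\big(\mathrm E_G[(\psi(Z)\mathcal L)^q]\big)^{1/q}\ \le\ \|\psi^{(\bar\eta)}\|_p\ \le\ e^{\bar\eta\lambda^2/2}\,\|\psi\|_p. \tag{8}
$$

**Proof.** Take $\nu$ from Lemma 1, and $b$ and $B$ from (F1). Since $B$ is a $\nu$-martingale, the shifts $u_j$ are those of Lemma 2. By Eqs. (3) and (6),

$$
\frac1q\log\mathrm E_G[(\psi(Z)\mathcal L)^q]\le\mathrm E_\nu\log\psi(X_1)-\frac A2 .
$$

Let $Y=B_1+p\int_0^1M_t\,\mathrm dt$. By Eq. (5), $X_1=Y+\bar\eta M_1$, and so

$$
\log\psi(X_1)\le\log\psi^{(\bar\eta)}(Y)+\tfrac12\bar\eta|M_1|^2 .
$$

Apply (F2) with $a=pM$ and the Lipschitz function $g=p\log\psi^{(\bar\eta)}$. This gives

$$
\mathrm E_\nu\log\psi^{(\bar\eta)}(Y)\le\log\|\psi^{(\bar\eta)}\|_p+\frac p2\,\mathrm E_\nu\int_0^1|M_t|^2\mathrm dt .
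$$

The two quadratic terms add up to $A/2$, which proves the first inequality. The second follows from $\lambda|y|-|y|^2/(2\bar\eta)\le\bar\eta\lambda^2/2$. □

**Remark 1.** For equal stages we may take $\theta=0$ and $\eta=1/T$. With $q=2$, the relative second moment is then at most $e^{\lambda^2/T}$, whereas without IS it can equal $e^{\lambda^2}$. For $T=1$ and even $\psi$, the shift is zero, and Eq. (8) reduces to the Hamilton–Jacobi hypercontractivity of Bobkov et al. [1] for such $\psi$.

**Remark 2.** The shifts need not be exact. Let $G$ be the sampler for $q=4$, and let $\hat G$ use shifts within Euclidean distance $\delta$ of those of $G$. Successive conditioning gives $\mathrm E_G[(\hat{\mathcal L}/\mathcal L)^2]\le e^{3\delta^2}$. By the Cauchy–Schwarz inequality,

$$
\mathrm E_{\hat G}[(\psi\hat{\mathcal L})^2]=\mathrm E_G\big[(\psi\mathcal L)^2\hat{\mathcal L}/\mathcal L\big]\le e^{3\delta^2/2}\big(\mathrm E_G[(\psi\mathcal L)^4]\big)^{1/2}.
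$$

### 3.2. Upper bounds for $v_n$ and $c_n$

For $\theta\in(-1,1)$, consider the geometric stage lengths

$$
\tau_j=\eta_T(\theta)(1-\theta)^{j-T},\qquad 0\le j<T. \tag{9}
$$

They sum to one and satisfy $\tau_j=\theta s_j+\eta_T(\theta)$. We apply Theorem 1 on this grid to a payoff that dominates the integrands of both estimators.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. For every $T\ge1$ and $\theta\in(-1,1)$, there is a mean-shift sampler on the grid (9) such that*

$$
\max\{V_v,V_c\}\le R:=(k+4)^{2/(1+\theta)}\,\alpha^{-E_{T,K}(\theta)} .
$$

*In particular, $\theta=1-(1+K^2)^{-1/T}$ gives*

$$
R\le(k+4)^2\,\alpha^{-4\log(1+K^2)/T}. \tag{10}
$$

**Proof.** Let $q=2$, $p=1+\theta$ and $\eta=\eta_T(\theta)$, and take

$$
\psi(Z)=e^{-\kappa(L-v)^+/p}\Big(1+\frac{(v-L)^+}{m}\Big).
$$

Since $1/m\le\kappa/2\le\kappa/p$, the function $\log\psi$ is Lipschitz with constant $\lambda=\Lambda\kappa/p=K\sqrt{2k}/p$. By Assumption 2,

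$$
\mathrm Ee^{-\kappa(L-v)^+}=\int_0^\infty\kappa e^{-\kappa x}F(v+x)\,\mathrm dx
\le\int_0^\infty\kappa\min\{\alpha,e^{-\kappa x}\}\,\mathrm dx=\alpha(k+1).
$$

Thus $\mathrm E[\psi^pI\{L>v\}]\le\alpha k$. By the definition of $m$, $\mathrm E[\psi^2\mid L\le v]\le4$, so $\mathrm E[\psi^pI\{L\le v\}]\le4\alpha$. Theorem 1 now gives

$$
\mathrm E_G[(\psi\mathcal L)^2]\le e^{2kK^2\eta/p^2}\big(\alpha(k+4)\big)^{2/p}=\alpha^2R. \tag{11}
$$

Both $I\{L\le v\}$ and $(v-L)^+/m$ are at most $\psi$, which proves the first claim. For the stated $\theta$, we have $\eta=\theta/K^2$. Hence $E_{T,K}(\theta)\le4\theta\le4\log(1+K^2)/T$. □

The quantity $R$ also controls the errors at finite sample sizes. Let $B_n$ be the remainder in the CVaR representation of [20], that is,

$$
c_n=v-\frac1{n\alpha}\sum_{i=1}^n(v-L_i)^+\mathcal L_i+B_n .
$$

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, and that $L$ has a density of at least $\beta\kappa\alpha$ on $[v-1/\kappa,v+1/\kappa]$, where $0<\beta\le1$. Use the sampler of Theorem 2 with $\theta\ge0$. For $0<\varepsilon\le1$, with probability at least $1-11R/(n\beta^2\varepsilon^2)$,*

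$$
|v_n-v|\le\varepsilon/\kappa,\qquad 0\le B_n\le\varepsilon^2/\kappa,\qquad|c_n-c|\le2\varepsilon m .
$$

**Proof.** Let $\phi_n(y)=y-(n\alpha)^{-1}\sum_i(y-L_i)^+\mathcal L_i$. Note that $\psi\ge e^{-1}$ on $\{L\le v+1/\kappa\}$. By Eq. (11) and Chebyshev's inequality, the four inequalities

$$
|F_n(v\pm\varepsilon/\kappa)-F(v\pm\varepsilon/\kappa)|<\beta\varepsilon\alpha,\qquad
|F_n(v)-\alpha|\le\varepsilon\alpha,\qquad|\phi_n(v)-c|\le\varepsilon m
$$

hold together except with probability at most $(e^2+3)R/(n\beta^2\varepsilon^2)$. The first two give $|v_n-v|\le\varepsilon/\kappa$.

The function $\phi_n$ is concave with right derivative $1-F_n/\alpha$, so it is maximized at $v_n$. Therefore,

$$
0\le B_n=\phi_n(v_n)-\phi_n(v)\le|v_n-v|\,|F_n(v)-\alpha|/\alpha\le\varepsilon^2/\kappa .
$$

The bound on $c_n$ follows because $1/\kappa\le m$. □

If a small bias is acceptable, Assumption 2 can be dropped.

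**Corollary 2.** *Suppose only that Assumption 1 holds. Let $\delta>0$ and $L'=L+\delta\Lambda Z_0$, where $Z_0$ is an additional independent standard normal factor. Then $L'$ satisfies Assumptions 1 and 2 with $K^2=1+\delta^{-2}$. Hence it has a $T$-stage mean-shift sampler with*

$$
\max\{V_v,V_c\}\le(k+4)^2\alpha^{-4\log(2+\delta^{-2})/T}.
$$

*The CVaR of $L'$ lies in $[c-\delta\Lambda\sqrt{2k},\,c]$.*

**Proof.** The Lipschitz constant of $L'$ is at most $\Lambda\sqrt{1+\delta^2}$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The function $J=\varphi\circ\Phi^{-1}$ is concave, and $J(u)\le u\sqrt{2\log(1/u)}$.

The distribution function of $L'$ is $H(y)=\mathrm E\Phi((y-L)/(\delta\Lambda))$. By Jensen's inequality, $H'\le J(H)/(\delta\Lambda)$. Thus $(\log H)'\le\sqrt{2k}/(\delta\Lambda)$ wherever $H\ge\alpha$. This gives Assumption 2 with the stated $K$.

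Adding independent centered noise cannot increase left-tail CVaR. By superadditivity, it decreases it by at most $\delta\Lambda J(\alpha)/\alpha\le\delta\Lambda\sqrt{2k}$. □

### 3.3. Optimality of the exponent

We first record the size of $e(T,K)$. For $K>1$,

$$
\tfrac12\big(1-K^{-2/T}\big)\le e(T,K)\le\min\{1,\,4\log(1+K^2)/T\}. \tag{12}
$$

The upper bound follows from the proof of Theorem 2 and from letting $\theta\to1$. For the lower bound, put $\theta_0=1-K^{-2/T}$, and note that $\eta_T$ is decreasing with $\eta_T(\theta_0)=\theta_0/(K^2-1)$.

* If $\theta\ge\theta_0$, the first term of $E_{T,K}(\theta)$ is at least $\theta_0$.
* If $0\le\theta\le\theta_0$, the second term is at least $\theta_0/2$.
* If $\theta<0$, then $\eta_T(\theta)\ge\max\{-\theta,1/T\}$, and so $E_{T,K}(\theta)\ge2(K^2-1)/T\ge\theta_0$.

To treat an arbitrary grid $\mathbf t$, define

$$
\Gamma(\mathbf t,K)=\min_{w}\frac{(1+a)^2}{2(a+b)},\qquad
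a=K^2\sum_jw_js_j,\quad b=K^2\sum_jw_j\tau_j, \tag{13}
$$

where the minimum is over $w_0,\dots,w_{T-1}\ge0$ with $\sum_jw_j\le1$. The next lemma relates this problem to Eq. (1).

**Lemma 3.** *For $K>1$ and every grid with $T$ stages, $2-\Gamma(\mathbf t,K)\ge e(T,K)$.*

**Proof.** The pair $(a,b)$ ranges over the convex hull of the origin and the points $K^2(s_j,\tau_j)$. On this set $0\le b\le a$, and the objective tends to infinity at the origin. Let $(a,b)$ be a minimizer, and put

$$
p=\frac{2(a+b)}{1+a},\qquad\theta=p-1,\qquad K^2\eta=b-\theta a=\frac{p(1-a)}2 .
$$

The first-order condition says that $b'\le\theta a'+K^2\eta$ for every $(a',b')$ in the hull. At the origin it gives $\eta\ge0$. Hence $a\le1$ and $0<p\le4a/(1+a)\le2$.

At the other points it gives $\tau_j\le\theta s_j+\eta$, that is, $s_{j+1}\ge(1-\theta)s_j-\eta$. If $\theta<1$, iterating from $s_0=1$ to $s_T=0$ yields $\eta\ge\eta_T(\theta)$. Then

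$$
2-\Gamma(\mathbf t,K)=2-\frac{1+a}p=\frac{2\theta}p+\frac{2K^2\eta}{p^2}\ge E_{T,K}(\theta).
$$

If $\theta=1$, the same identity gives $2-\Gamma(\mathbf t,K)\ge1\ge e(T,K)$. □

The following lemma provides portfolios that are difficult for all grids at once. Their tails are driven by a few factors hidden in large groups. A Gaussian sampler cannot identify these factors until it has missed part of their movement. The proof is in the Appendix.

**Lemma 4.** *Let $T\ge1$, $1<K'<K$ and $\varepsilon>0$. There is a sequence of models $(d,\ell,\alpha)$ with $\alpha\to0$, $\ell$ concave and $m\le4$, satisfying Assumptions 1 and 2 with index $K$, that has the following property. For every grid $\mathbf t$ with $T$ stages and every Gaussian sampler on it,*

$$
\mathrm E_G\big[I\{L\le v-1\}\mathcal L^2\big]\ge\alpha^{\Gamma(\mathbf t,K')+\varepsilon}.
$$

**Theorem 3.** *Fix $T\ge1$ and $K>1$. Then*

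$$
\limsup_{\alpha\to0}\ \sup_{d,\ell}\ \inf_G\ \frac{\log V}{\log(1/\alpha)}=e(T,K),
$$

*where the supremum is over all models satisfying Assumptions 1 and 2 with index $K$. Here $V$ may be $V_v$, $V_c$ or $\max\{V_v,V_c\}$. The infimum includes the choice of the grid, and may be taken over $T$-stage mean-shift samplers or over all $T$-stage Gaussian samplers.*

**Proof.** Theorem 2 bounds the left side by $E_{T,K}(\theta)$ for every $\theta$. For the converse, note that $\mathrm E(v-L)^+\le\alpha m$. By Lemmas 3 and 4, every $T$-stage Gaussian sampler for the models of Lemma 4 satisfies

$$
\min\{V_v,V_c\}\ge\tfrac1{16}\alpha^{-e(T,K')+\varepsilon}-1 .
$$

By Eq. (12), $e(T,K')>0$. As an infimum of affine functions of $K^2$, the exponent $e(T,K)$ is concave in $K^2$, and hence continuous for $K>1$. Let $\varepsilon\downarrow0$ and $K'\uparrow K$. □

**Remark 3.** For $K\ge1$ we have $E_{1,K}(\theta)\ge2(1+\theta^2)/(1+\theta)^2\ge1$, so $e(1,K)=1$. Thus, for $K>1$, a single normal proposal, including a delta–gamma twist, cannot guarantee a better exponent than ordinary Monte Carlo. In contrast, evaluating Eq. (1) at $\theta=0.2$ and $\theta=0.018$ gives $e(10,2)<0.47$ and $e(100,2)<0.063$. Theorems 2 and 3 also show that geometric stage lengths suffice for the worst-case exponent.

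## Appendix

### A.1. Proof of Lemma 1

Suppose that $\log U_{j+1}$ is $q\lambda$-Lipschitz, as it is for $j+1=T$. The logarithm of the objective in Eq. (2) is $(q-1)\tau_j|u|^2/2$ plus a finite, smooth, convex function of $u$. It is also jointly continuous in $(x,u)$. Hence the minimizer is unique and continuous in $x$, and $U_j>0$. Replacing $x$ by $x+y$ changes the objective by a factor of at most $e^{q\lambda|y|}$. So $\log U_j$ is $q\lambda$-Lipschitz, and the induction continues.

Define

$$
\frac{\mathrm d\nu}{\mathrm dP}
=\prod_{j=0}^{T-1}\frac{e^{(q-1)(\tau_j|u_j|^2/2-u_j\cdot\Delta_j)}\,U_{j+1}(X_{t_{j+1}})}{U_j(X_{t_j})}
=\frac{\psi(X_1)^q\mathcal L^{q-1}}{U_0(0)}. \tag{14}
$$

The $j$th factor has mean one given $\mathcal F_{t_j}$. Thus $\nu$ is a probability measure, $U_0(0)=\mathrm E_G[(\psi\mathcal L)^q]$, and the $j$th factor is the conditional density of $\Delta_j$ under $\nu$ relative to $P$.

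The first-order condition in Eq. (2) reads $\mathrm E_\nu[\Delta_j\mid\mathcal F_{t_j}]=\tau_ju_j$. Gaussian integration by parts also gives

$$
\mathrm E_\nu[\Delta_j\mid\mathcal F_{t_j}]=\tau_j\Big(-(q-1)u_j+\mathrm E_\nu\big[\nabla\log U_{j+1}(X_{t_{j+1}})\mid\mathcal F_{t_j}\big]\Big).
$$

Comparing the two expressions gives $|u_j|\le\lambda$.

Consequently, $\log(\mathrm d\nu/\mathrm dP)$ grows at most linearly in the increments, and all terms of Eq. (3) are finite. Moreover, $\mathrm E_\nu\log\mathcal L=-\frac12\sum_j\tau_j\mathrm E_\nu|u_j|^2$. Taking logarithms and $\nu$-expectations in Eq. (14) proves Eq. (3). □

### A.2. Proof of Lemma 4

The construction uses maxima of exponentially many normal variables, as in the random energy model [6]. Fix a small $\gamma\in(0,1/2)$. Let $\bar k\to\infty$, and put $h=K'\sqrt{2\bar k}$ and $\bar\Phi=1-\Phi$. Constants in $O(\cdot)$ may depend on $T$, $K'$ and $\gamma$, but not on the grid or the sampler.

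#### A.2.1. The portfolio

A *pattern* is a list $(r_j,w_j)_{0\le j<T}$ of nonnegative integer multiples of $\gamma$ with $r_j\le2$ and $\sum_jw_j\le1$. The number $Q$ of patterns does not depend on $\bar k$.

For each pattern and each $j$ with $w_j>0$, put $\lambda_j=h\sqrt{w_j}$ and introduce a separate group of $N_j=\lceil e^{r_j\lambda_j^2/2}\rceil$ coordinates of $Z$. Let $Y_j$ be the maximum of this group, and define for the pattern

$$
W=\sum_{j:w_j>0}\Big(\lambda_jY_j-\frac{1+r_j}2\lambda_j^2\Big).
$$

Then $W$ is convex and $h$-Lipschitz. Since $\mathrm Ee^{\lambda_jY_j}\le N_je^{\lambda_j^2/2}$, we have $\mathrm Ee^W\le2^T$.

Add one more coordinate $Z_0$. Let $\bar\Phi(z_*)=e^{-\bar k}$ and $k'=\bar k+\log(2^{T+1}Q)$, and set

$$
L=\min\Big\{z_*-Z_0,\ \min_{\text{patterns}}\frac{k'-W}h\Big\}.
$$

This is a concave, 1-Lipschitz function of $Z$.

Let $h_0=\varphi(z_*)/\bar\Phi(z_*)$, so that $h_0\sim\sqrt{2\bar k}$. Log-concavity of $\bar\Phi$ and Markov's inequality give

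$$
F(0)\ge e^{-\bar k},\qquad F(x)\le e^{-\bar k}\big(e^{h_0x}+\tfrac12e^{hx}\big)\quad(x\in\mathbb R). \tag{15}
$$

Since $h-h_0\to\infty$, for large $\bar k$ we have $F(x)e^{-hx}<F(0)$ for all $x\ge1$. The upper semicontinuous function $F(x)e^{-hx}$ therefore attains its maximum over $[0,\infty)$ at some $v\in[0,1]$. Put $\alpha=F(v)$. The support of $L$ is an interval, so $v$ is the $\alpha$-VaR.

By Eq. (15), $k=\bar k+O(\sqrt{\bar k})$. By the choice of $v$, $F(v+x)\le\alpha e^{hx}$ for $x\ge0$. Since $h\le K\sqrt{2k}$ for large $\bar k$, Assumption 2 holds with index $K$.

Eq. (15) also gives $F(x)\le2\alpha e^x$ for $x\le0$, whence $m\le3+2/\kappa\le4$. Finally, $L\le v-1$ whenever some pattern has $W\ge k'+h$.

#### A.2.2. A path measure supported on the tail

Let $\mathbf t$ be any grid, and write $\Gamma=\Gamma(\mathbf t,K')$. By Lemma 3 and Eq. (12), $\Gamma\le2$. So a minimizer in Eq. (13), with $K'$ in place of $K$, has $a+b\ge1/4$.

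Round its weights down to multiples of $\gamma$, and let $w,a,b$ now denote the rounded values. The numbers $a$ and $b$ change by at most $K'^2T\gamma$. We may thus fix $\gamma$, independently of the grid, so small that $a+b\ge1/8$ and

$$
\rho:=\frac{1+a+4\gamma K'^2}{2(a+b)}\quad\text{satisfies}\quad2\rho^2(a+b)\le\Gamma+\varepsilon/2. \tag{16}
$$

Choose the pattern with these $w_j$ and with $t_j+\gamma\le r_j<t_j+2\gamma$.

Consider its group $j$, and abbreviate $\lambda=\lambda_j$ and $N=N_j$. Define speeds

$$
\beta_i=\lambda\quad(i<j),\qquad\beta_j=2\rho\lambda,\qquad\beta_i=\rho\lambda\quad(i>j).
$$

A coordinate *passes* stage $i$ if its increment in that stage is at least $\beta_i\tau_i$. Under $P$, this has probability $\pi_i=\bar\Phi(\beta_i\sqrt{\tau_i})$, and

$$
\log(1/\pi_i)=\beta_i^2\tau_i/2+O(\sqrt{\bar k}). \tag{17}
$$

Choose one coordinate of the group uniformly at random, and condition it to pass every stage. Do this independently for all groups of the pattern, and leave all other coordinates unchanged. Let $\nu$ be the resulting law of the increments.

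Under $\nu$, we have $Y_j\ge\lambda_j\big(t_j+\rho(s_j+\tau_j)\big)$. Since $r_j<t_j+2\gamma$,

$$
W\ge\sum_j\lambda_j^2\big(\rho(s_j+\tau_j)-s_j/2-\gamma\big)
\ge2\bar k\big(\rho(a+b)-a/2-\gamma K'^2\big)=\bar k(1+2\gamma K'^2).
$$

This exceeds $k'+h$ for large $\bar k$, so $\nu$ is supported on $\{L\le v-1\}$. By Jensen's inequality,

$$
\log\mathrm E_G[I\{L\le v-1\}\mathcal L^2]=\log\mathrm E[I\{L\le v-1\}\mathcal L]
\ge-\mathrm{KL}(\nu|P)-\mathrm E_\nu\log\frac{\mathrm dG}{\mathrm dP}. \tag{18}
$$

The last expectation is well defined in $[-\infty,\infty)$ because $\mathrm d\nu/\mathrm dP$ is bounded.

#### A.2.3. Bounds on the two terms

*The entropy.* It is a sum over groups. In group $j$, let $S_i$ be the number of coordinates that pass stages $0,\dots,i-1$. Under $\nu$, $S_i-1$ is binomial with parameters $N-1$ and $\pi_0\cdots\pi_{i-1}$. The density of the group relative to $P$ is $S_T/(N\pi_0\cdots\pi_{T-1})$. By Jensen's inequality, Eq. (17) and $r_j\ge t_j$, its entropy is at most

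$$
\log\Big(1+\frac1{N\pi_0\cdots\pi_{T-1}}\Big)
\le2\rho^2\lambda^2\tau_j+\tfrac12\rho^2\lambda^2(s_j-\tau_j)+O(\sqrt{\bar k}). \tag{19}
$$

*The sampler.* Given the past, the contribution of stage $i$ to $\log(\mathrm dG/\mathrm dP)$ is a quadratic polynomial in $\Delta_i/\sqrt{\tau_i}$. Its conditional $\nu$-expectation depends only on the conditional mean $\mu$ and covariance $\Sigma$ of this vector. By the Gibbs inequality, it is at most $\mathrm{KL}(N(\mu,\Sigma)|N(0,I))$.

The groups are conditionally independent under $\nu$, so this bound is a sum over the groups of the chosen pattern. Let $D_i$ be the term of group $j$, and let $\mu$ and $\Sigma$ now refer to that group. Passing to the normal law with the same first two moments does not increase entropy relative to $N(0,I)$. The conditional density of the group is at most $1/\pi_i$. Therefore,

$$
D_i\le\log(1/\pi_i). \tag{20}
$$

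For $i\le j$, a much better bound holds. Given the past, the chosen coordinate is uniform among the $S_i$ survivors. Let $\varsigma$ be the second moment of a standard normal variable conditioned to exceed $\beta_i\sqrt{\tau_i}$, so that $1\le\varsigma=O(\bar k)$. The matrix $\Sigma+\mu\mu^\top-I$ is diagonal, with entry $(\varsigma-1)/S_i$ at each survivor and zero elsewhere. Hence

$$
|\mu|^2\le\varsigma/S_i,\qquad\|\Sigma-I\|_F\le2\varsigma/\sqrt{S_i}.
$$

Recall that $x-\log(1+x)\le x^2$ for $|x|\le1/2$. If $S_i\ge16\varsigma^2$, the formula for the entropy of a normal law thus gives

$$
D_i\le\tfrac12\big(|\mu|^2+\|\Sigma-I\|_F^2\big)\le1 .
$$

Moreover, $r_j-t_j\ge\gamma$ and $\lambda^2\ge2\gamma\bar k$. So for $i\le j$,

$$
\mathrm E_\nu\frac1{S_i}\le\frac1{N\pi_0\cdots\pi_{i-1}}\le\exp\big\{-\gamma^2\bar k+O(\sqrt{\bar k})\big\}.
$$

By Markov's inequality, $\nu(S_i<16\varsigma^2)$ is exponentially small in $\bar k$. Together with Eq. (20), this gives $\mathrm E_\nu D_i=O(1)$ for $i\le j$. Using Eqs. (17) and (20) for $i>j$, we obtain

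$$
\sum_i\mathrm E_\nu D_i\le\tfrac12\rho^2\lambda^2(s_j-\tau_j)+O(\sqrt{\bar k}). \tag{21}
$$

Add Eqs. (19) and (21), and sum over the groups. The right side of Eq. (18) is then at least

$$
-\rho^2\sum_j\lambda_j^2(s_j+\tau_j)-O(\sqrt{\bar k})=-2\bar k\rho^2(a+b)-O(\sqrt{\bar k}).
$$

By Eq. (16) and $k=\bar k+O(\sqrt{\bar k})$, this is at least $-k(\Gamma+\varepsilon)$ for large $\bar k$, uniformly over grids and samplers. □
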